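# Exact and Approximate Optimality of Hierarchical Search for Joint Routing and Switch Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint routing and switch placement asks for an on-chip network with at most $S_{\max}$ switches that minimizes wirelength plus a multiple of route length. Gailhard et al. (2026) search for such networks by repeatedly splitting switches, and their main theorem asserts that this process can always reach a global optimum. We show that the assertion is false for every budget $S_{\max}\ge 12$, and we replace it with three guarantees. First, the assertion is true for $S_{\max}\le 6$. Second, for every budget the same search space contains a solution within an absolute constant factor of the optimum, and one can be computed in expected polynomial time. The main tool is a spanner for planar metrics with constant stretch and constant lightness whose routes all go up and then down in a single vertex order. Third, refining links instead of routes gives a validity-preserving construction that reaches an exact optimum for every budget and never moves a switch.

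## 1 Introduction

An on-chip interconnect must balance two costs. Sharing wires keeps the network small, while dedicated wires keep communication paths short. The best compromise depends on where the switches are, so topology and placement have to be chosen together.

Gailhard et al. [1] organize this choice as a hierarchy. They start with one switch, split one switch at a time, and repair the affected routes locally. The process cannot generate every feasible network. Its justification is their Proposition 4.8, which we call the *optimality claim*: some globally optimal network can always be generated.

The claim matters because no search policy can find a solution outside its search space. Its proof has a gap, and we show that the gap cannot be closed. We then establish what the hierarchy does guarantee and how to recover exactness.

- **The range of the optimality claim.** It fails for every $S_{\max}\ge12$ and every positive weight on route length (Theorem 4.4). It holds for $S_{\max}\le6$, which includes all budgets tested in [1] (Theorem 4.5).
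- **A guarantee for all budgets.** The unmodified hierarchy always contains a constant-factor approximation, which can be found in expected polynomial time (Theorem 4.9). The constant is independent of the budget, the blockages, the traffic and the weight on route length.
- **An exact construction for all budgets.** With one binary decision per link at each step, a global optimum is reachable under every insertion order of its switches, each placed only once (Theorem 4.11).

## 2 Related Work

**Classical methods.** Restricting rectilinear networks to a grid goes back to Hanan [2]. Mansour and Peleg [3] used light spanners to balance installation and routing costs. Our algorithm combines their approach with $k$-median [14] and Steiner forest [15] approximations. The case of a single source and no switch budget is the uniform cost-distance Steiner tree problem [16].

Routes that ascend and then descend in a fixed order come from deadlock-free up\*/down\* routing [7], and they also underlie contraction hierarchies [8]. Spanners built from nested nets have such routes, but their weight can exceed that of a minimum spanning tree by a logarithmic factor [4]. Constant lightness is known for spanners in several classes of metrics [4, 5] and for tree covers of doubling metrics [6], without the requirement of a common order. We borrow from this literature, in particular from [5], the idea of charging each distance scale to a decreasing potential.

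**Path systems.** Cizma and Linial study consistent path systems [9]. They call such a system *irreducible* if it cannot be split into two convex parts, and they construct irreducible non-metrizable systems on Paley graphs [10]. Convex cuts of unweighted plane graphs are studied in [11]. Our counterexample rests on an irreducible system of shortest paths in a weighted planar graph.

**Learning-based methods.** Reinforcement learning has been used to construct rectilinear Steiner trees [17] and, in [1], shared networks for many communication pairs. Our results concern the search space of [1] and hold for any policy that explores it. We know of no earlier approximation guarantee for that space.

## 3 Problem Formulation

**Notations.** We write $z_+=\max\{z,0\}$. The total edge length of a weighted graph $G$ is $w(G)$, and its shortest-path distance is $d_G$.

**Basic definitions.** A *consistent path system* on a set $V$ assigns one undirected simple path $P_{uv}$ to each pair of vertices, so that every subpath of an assigned path is itself assigned. A set $C\subseteq V$ is *convex* if $P_{uv}\subseteq C$ for all $u,v\in C$.

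### 3.1 Problem Setting

We use the model of [1]. A rectangular floorplan contains rectangular blockages. Their interiors are forbidden and their boundaries are free. We assume that the free space is connected, and write $d$ for the length of a shortest free rectilinear path.

The *terminals* are initiators $\mathcal I$ and targets $\mathcal T$ at fixed free positions. The communication pairs form a set $\mathcal R\subseteq\mathcal I\times\mathcal T$, and we discard terminals that belong to no pair.

A *solution* places a set $\mathcal S$ of at most $S_{\max}$ switches at free positions. It gives each $(i,t)\in\mathcal R$ a *route*: a simple path from $i$ to $t$ whose interior is a nonempty sequence of switches. A *link* is an unordered pair of nodes that are consecutive on some route. Its length is their distance under $d$.

### 3.2 Objective

Let $L_{\rm wire}$ be the total length of the distinct links and $L_{\rm route}$ the total length of the routes. For a given $\lambda>0$, the cost of a solution is

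$$L_{\rm wire}+\lambda L_{\rm route}.$$

Its minimum is $\mathrm{OPT}$. The experiments in [1] use $\lambda=1/2$.

The extended Hanan grid consists of the horizontal and vertical lines through terminals and blockage corners. Let $\mathcal H$ be the set of its free intersection points. Restricting switches to $\mathcal H$ loses nothing ([1]; see Lemma A.1).

## 4 Method

**Overview.** We first describe the solutions that the construction of [1] can reach. This description yields both the counterexample and the exact result for small budgets. It also shows that up–down routes are always reachable, which leads to the approximation guarantee. Finally, we change the refinement step to obtain exactness in general. All proofs are in Appendix A.

### 4.1 Reachable Solutions

The construction of [1] starts with all pairs routed through one switch. An *expansion* replaces a switch by two switches $a,b$ and places both on $\mathcal H$. Each route through the old switch replaces it by one of

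$$(a),\qquad (b),\qquad (a,b),\qquad (b,a).$$

A solution is *reachable* if it arises in this way within the budget. We allow the initial switch to be placed anywhere on $\mathcal H$, which matters only when $S_{\max}=1$. Unused budget can be spent on expansions that change no route.

Let $\mathrm{OPT}_{\rm hier}$ be the least cost of a reachable solution. The optimality claim says that $\mathrm{OPT}_{\rm hier}=\mathrm{OPT}$.

**Definition 4.1 (Hierarchy).** A set of switches is *contiguous* if, on every route, its members that occur there are consecutive. A *hierarchy* for a solution is a rooted binary tree with leaf set $\mathcal S$ in which the leaves below each node form a contiguous set.

**Proposition 4.2 (Reachability).** *A solution with switches on $\mathcal H$ is reachable if and only if it has a hierarchy.*

### 4.2 Exact Optimality and Its Failure

The argument in [1, Appendix A.3] chooses an optimum in which routes that share two switches also share the subpath between them. It then contracts pairs of switches repeatedly and invokes this property at every step. However, the property is established only before the first contraction, and contraction can destroy it.

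**Example 4.3.** On the cycle $1,2,3,4,5$, the switch sequences $(1,2)$, $(2,3,4)$ and $(1,5,4)$ have the common-subpath property. Contracting $1$ and $2$ into $a$ produces $(a,3,4)$ and $(a,5,4)$, which violate it.

The next result shows that no choice of optimum or of contractions avoids the difficulty.

**Theorem 4.4 (Failure of the optimality claim).** *For every $\lambda>0$ and every $S_{\max}\ge12$, there is an instance with $\mathrm{OPT}_{\rm hier}>\mathrm{OPT}$. For $S_{\max}=12$ and all sufficiently small $\lambda>0$, there is such an instance without blockages.*

In these instances, every possible first expansion already excludes all optimal solutions. A counting argument shows that this cannot happen with few switches.

**Theorem 4.5 (Exactness for small budgets).** *If $S_{\max}\le6$, then $\mathrm{OPT}_{\rm hier}=\mathrm{OPT}$.*

### 4.3 Constant-Factor Optimality for Every Budget

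Suppose the switches are linearly ordered from lowest to highest. A path is *ascending* if every step goes to a higher vertex. It is *up–down* if it consists of an ascending path followed by a descending one, either of which may be trivial.

If all switch sequences are up–down, then the $j$ highest switches form a contiguous set for every $j$. These sets define a hierarchy. We therefore look for a cheap network with short up–down paths.

**Definition 4.6 (Sparse covers).** Let $\beta,\mu$ be positive integers. A finite metric space is *$(\beta,\mu)$-coverable* if, for every $\Delta>0$, it has a family of subsets, called *clusters*, with these properties:

- every cluster has diameter at most $\beta\Delta$;
- every point belongs to at most $\mu$ clusters;
- any two points at distance at most $\Delta$ belong to a common cluster.

**Theorem 4.7 (Light up–down spanners).** *Let $(V,d)$ be $(\beta,\mu)$-coverable, let $T_0$ be a spanning tree on $V$, and put $K=14\beta+2$. There are a linear order on $V$ and a graph $\Gamma$ on $V$ such that*

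1. *$w(\Gamma)\le2\mu K^2\,w(T_0)$;*
2. *any $u,v\in V$ are joined in $\Gamma$ by a simple up–down path of length at most $3K^2d(u,v)$.*

*Given the covers, the order, the graph and the paths can be computed in polynomial time.*

The graph uses no additional vertices, which is essential under a switch budget.

**Remark 4.8.** Busch, LaFortune and Tirthapura [12] proved that shortest-path metrics of weighted planar graphs are $(\beta,\mu)$-coverable for absolute constants. As recorded in [13], one may take $(\beta,\mu)=(32,18)$, with covers constructible in expected polynomial time. Coverability passes to subsets. By Lemma A.1, it therefore holds for every subset of $(\mathcal H,d)$.

**Theorem 4.9 (Constant-factor optimality).** *There is an absolute constant $C$ such that every instance satisfies*

$$\mathrm{OPT}_{\rm hier}\le C\cdot\mathrm{OPT}.$$

*For rational input, a reachable solution of cost at most $C\cdot\mathrm{OPT}$, together with expansions that produce it, can be computed in expected polynomial time.*

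By Theorem 4.4, $C$ cannot be taken arbitrarily close to $1$.

### 4.4 Switch Insertion and Link Refinement

Unlike contraction, deleting a switch from all routes preserves the common-subpath property. Reversing deletions gives the following construction.

**Definition 4.10 (Switch insertion).** A *draft* assigns to each $(i,t)\in\mathcal R$ a simple path from $i$ to $t$ whose interior is a possibly empty sequence of switches. The initial draft uses the paths $(i,t)$.

To *insert* a switch $s$, place it on $\mathcal H$ and then accept or reject each link of the draft in turn. A link cannot be accepted if it lies on a common path with a link already accepted. Finally, replace each accepted link $\{a,b\}$ by $a,s,b$ in every path that uses it.

After the first insertion, a draft *represents* the routing obtained by sending every pair that still has no switch through the first switch.

**Theorem 4.11 (Exactness for every budget).** *Every sequence of between $1$ and $S_{\max}$ insertions represents a feasible solution. Moreover, every instance has a globally optimal solution that, for every ordering of its switches, is obtained by inserting them in that order at their final positions.*

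A search may therefore fix the insertion order in advance, for example from left to right. It needs no action for selecting a switch to expand or for moving an existing one.

## 5 Implementation

The algorithm behind Theorem 4.9 has four steps. Let $\deg(v)$ be the number of communication pairs that contain the terminal $v$.

1. **Placement.** Choose $\mathcal S\subseteq\mathcal H$ with $|\mathcal S|\le S_{\max}$ that minimizes
$$A(\mathcal S)=\sum_{v\in\mathcal I\cup\mathcal T}\bigl(1+\lambda\deg(v)\bigr)\,d(v,\mathcal S)$$
to within a factor of $4$. This is weighted metric $k$-median, which has a polynomial-time $(3+\varepsilon)$-approximation [14]. Let $\sigma(v)$ be a switch nearest to $v$.
2. **Connectivity.** In the complete graph on $\mathcal S$, compute a forest $F$ that connects $\sigma(i)$ to $\sigma(t)$ for all $(i,t)\in\mathcal R$. Use the polynomial-time $2$-approximation for Steiner forest [15].
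3. **Routing.** Apply Theorem 4.7 to each tree of $F$. Route $(i,t)$ from $i$ to $\sigma(i)$, along the up–down path to $\sigma(t)$, and on to $t$.
4. **Expansion sequence.** Concatenate the orders of the components. Starting from one switch that represents all of $\mathcal S$, split off the switches from lowest to highest.

## 6 Limitations

We do not settle the optimality claim for $7\le S_{\max}\le11$. Our constant $C=41\mu K^2$ is about $1.5\times10^8$. It shows that the loss is bounded, but it does not predict practical performance. We report no experiments.

The counterexample for arbitrary $\lambda$ uses overlapping blockages and routes along their boundaries, as the model permits. Both counterexamples use coincident terminals, but this is inessential. By Lemma A.1, both optima may be taken over all free switch positions. They are then continuous in the terminal positions, so the strict gap survives small displacements.

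## 7 Conclusion

Splitting switches is exact for budgets up to six and can miss every optimum for budgets of twelve or more. Its loss is nevertheless bounded by an absolute constant, and an efficient algorithm attains such a bound. Inserting switches into links restores exact optimality for all budgets while keeping every intermediate solution feasible.

## References

[1] D. Gailhard, U. Lecerf, E. Tartaglione, D. Conte, L. Naviner, J. H. Giraldo. Validity-preserving hierarchical RL for joint routing and switch placement in EDA. arXiv:2609.39749, 2026.

[2] M. Hanan. On Steiner's problem with rectilinear distance. *SIAM J. Appl. Math.* 14, 1966.

[3] Y. Mansour, D. Peleg. An approximation algorithm for minimum-cost network design. Technical report, Weizmann Institute, 1994.

[4] L.-A. Gottlieb. A light metric spanner. *FOCS*, 2015. arXiv:1505.03681.

[5] H. Le, S. Solomon. Towards a unified theory of light spanners I: Fast (yet optimal) constructions. arXiv:2106.15596.

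[6] H.-C. Chang, J. Conroy, H. Le, S. Solomon, C. Than. Light tree covers, routing, and path-reporting oracles via spanning tree covers in doubling graphs. arXiv:2503.22669.

[7] M. D. Schroeder et al. Autonet: A high-speed, self-configuring local area network using point-to-point links. *IEEE J. Sel. Areas Commun.* 9, 1991.

[8] R. Geisberger, P. Sanders, D. Schultes, D. Delling. Contraction hierarchies: Faster and simpler hierarchical routing in road networks. *WEA*, 2008.

[9] D. Cizma, N. Linial. Geodesic geometry on graphs. arXiv:2007.13782.

[10] D. Cizma, N. Linial. Irreducible non-metrizable path systems in graphs. arXiv:2104.08770.

[11] R. Glantz, H. Meyerhenke. Finding all convex cuts of a plane graph in polynomial time. arXiv:1303.4349.

[12] C. Busch, R. LaFortune, S. Tirthapura. Sparse covers for planar graphs and graphs that exclude a fixed minor. *Algorithmica* 69, 2014.

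[13] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060.

[14] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.* 33, 2004.

[15] A. Agrawal, P. Klein, R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* 24, 1995.

[16] J. Foos, S. Held, Y. K. D. Spitzley. Tighter approximation for the uniform cost-distance Steiner tree problem. arXiv:2305.03381.

[17] J. Liu, G. Chen, E. F. Y. Young. REST: Constructing rectilinear Steiner minimum tree via reinforcement learning. *DAC*, 2021.

# Appendix

## A Proofs

### A.1 Normal Forms and Reachability

The first two lemmas are mild extensions of the Hanan-grid proposition and the common-subpath lemma of [1]. We include their standard proofs.

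**Lemma A.1.** *On $\mathcal H$, the metric $d$ is the shortest-path metric of a planar graph. The switches of any solution can be moved onto $\mathcal H$ without changing the switch sequences or increasing the cost.*

*Proof.* Take the planar graph on $\mathcal H$ whose edges are the free segments between consecutive grid points. Projecting onto the bounding box of the grid neither lengthens a path nor moves it into a blockage, so we work inside that box.

In each gap between consecutive grid coordinates, choose a uniformly random threshold. Round coordinates in the gap down if they are below the threshold, and up otherwise. Each open face or edge of the grid is entirely free or entirely blocked, and the closure of a free one is free. Hence a free rectilinear path almost surely rounds to a walk in the planar graph.

A straight piece of length $\ell$ that runs across part of a gap of width $g$ crosses the threshold with probability $\ell/g$, and then contributes $g$. The expected length of the walk thus equals the length of the path. Points of $\mathcal H$ do not move, which proves the first statement. Rounding all links simultaneously proves the second. ∎

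**Lemma A.2.** *Some optimal solution has its switches on $\mathcal H$ and has the following properties.*

1. *Two routes that contain the same two nodes, whether terminals or switches, have the same subpath between them, up to reversal.*
2. *The switches can be partitioned into classes, each carrying a consistent path system, so that the switch sequence of every route is a path of one of these systems.*

*Proof.* Take an optimum on $\mathcal H$ and consider its graph of links. Add $\varepsilon2^j$ to the length of the $j$th link. For small $\varepsilon>0$, distinct simple paths then have distinct lengths, and strict inequalities between their original lengths persist.

Let $P_{ab}$ be the shortest $a$–$b$ path, in the perturbed lengths, among those whose interior nodes are switches, whenever one exists. Every subpath of $P_{ab}$ is the chosen path between its own ends. Otherwise, substituting the chosen path and erasing loops would shorten $P_{ab}$.

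Replace each route by $P_{it}$. This path contains a switch, because no link joins two terminals. No link is added and no route becomes longer, so the solution remains optimal. Both properties follow, with the components of the original switch-to-switch link graph as the classes. ∎

**Proof of Proposition 4.2.** Suppose the solution is reachable, and take the binary tree that records its expansions. A switch present at an intermediate step occurs at most once on each route. Later expansions replace this occurrence by a block of its descendants and put no descendant elsewhere. The tree is therefore a hierarchy.

Conversely, process a hierarchy from the root. At each step the current switches represent the parts of a partition of $\mathcal S$ into contiguous sets. Each current route lists the parts visited by the final route, and contiguity makes this list simple.

When a part splits into contiguous sets $A$ and $B$, a route that visits it visits only $A$, only $B$, first $A$ and then $B$, or first $B$ and then $A$. These are the four permitted replacements. Place each singleton at its final position when it is created. ∎

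### A.2 Failure of the Optimality Claim

We first show how to force a prescribed graph to be the optimal network.

**Lemma A.3.** *Suppose all blockage corners are integer points. Let $G$ be a connected graph on $k\ge2$ distinct free integer points, called sites, with edge lengths given by $d$. Assume that*

1. *for each edge $ab$, no third site $c$ satisfies $d(a,c)+d(c,b)=d(a,b)$;*
2. *$\lambda E<1$, where $E=\sum_{\{a,b\}}\bigl(d_G(a,b)-d(a,b)\bigr)$, summed over all pairs of sites.*

*Then there is an instance with budget $k$ in which every optimum on $\mathcal H$ has exactly one switch at each site and, for any two sites, a route that follows a shortest path of $G$ between them.*

*Proof.* Put $\Lambda=w(G)$ and choose an integer $M>\Lambda+(\Lambda+1)/\lambda$. Create $M$ communication pairs between the ends of each edge, and one between any two nonadjacent sites. Every pair has its own initiator and target. Let $D=\sum_{(i,t)\in\mathcal R}d(i,t)$.

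Placing a switch at each site and routing along shortest paths of $G$ costs at most $\Lambda+\lambda(D+E)$. Now consider any optimum on $\mathcal H$. All its link lengths are integers, and $L_{\rm route}\ge D$. Since $\lambda E<1$, we obtain

$$L_{\rm wire}\le\Lambda,\qquad L_{\rm route}-D\le(\Lambda+1)/\lambda.$$

Thus at most $\Lambda$ pairs have a terminal link of positive length. At most $(\Lambda+1)/\lambda$ pairs have a route longer than $d(i,t)$.

By the choice of $M$, each edge $ab$ has a route of length $d(a,b)$ whose first and last switches lie at $a$ and $b$. Every site therefore has a switch, and this exhausts the budget. By assumption 1, the route visits no other switch, so $ab$ is a link.

These links already have total length $\Lambda$, so there is no other link of positive length. Every route consequently follows a path of $G$ between the sites of its terminals. The cost is at most $\Lambda+\lambda(D+E)$ only if all these paths are shortest. ∎

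**The graph.** For $i\in\{1,2\}$ write $i'=3-i$. Take vertices $u_1,u_2,v_1,v_2$, the edges $u_1u_2$ and $v_1v_2$, and the four paths

$$Q_{ii}=(u_i,x_i,m_{ii},y_i,v_i),\qquad Q_{ii'}=(u_i,m_{ii'},v_{i'}).$$

The resulting graph $G$ is a subdivision of $K_4$ with twelve vertices. We use two sets of edge lengths.

| | $u_1u_2$ | $v_1v_2$ | edges of $Q_{ii}$ | edges of $Q_{ii'}$ |
|---|---|---|---|---|
| I | 2 | 4 | 3, 6, 6, 3 | 9, 9 |
| II | 8 | 16 | 13, 25, 25, 13 | 36, 36 |

In both cases, each path in the next table is the unique shortest path between its ends. Interior vertices of degree two are omitted from the notation. An entry $p/q$ means that the listed paths have length at most $p$, while every other path with the same ends has length at least $q$. To check an entry, note that a path from inside some $Q_{ij}$ to a vertex outside it must leave through $u_i$ or $v_j$.

| | Paths | I | II |
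|---|---|---|---|
| (a) | $Q_{ij}$ | 18/20 | 76/80 |
| (b) | $(m_{ij},u_i,u_{i'})$ and $(m_{ij},v_j,v_{j'})$ | 13/27 | 54/108 |
| (c) | $(m_{i1},u_i,m_{i2})$ and $(m_{1j},v_j,m_{2j})$ | 18/20 | 74/82 |
| (d) | $(m_{i1},u_i,u_{i'},m_{i'2})$ | 20/22 | 84/88 |
| (e) | $(y_i,u_i,u_{i'})$ and $(x_i,v_i,v_{i'})$ | 19/21 | 79/85 |
| (f) | $(y_i,v_i,v_{i'},m_{ii'})$ and $(x_i,u_i,u_{i'},m_{i'i})$ | 16/24 | 65/99 |

**Lemma A.4.** *Color the vertices of $G$ red and blue so that every path in (a)–(f) with equally colored ends is monochromatic. Then all vertices have the same color.*

*Proof.* If $u_1,u_2$ differ in color, then by (b) each $m_{ij}$ has the color of $u_i$. If $v_1,v_2$ differ, then each $m_{ij}$ has the color of $v_j$. These cannot both happen, since $m_{11}$ and $m_{12}$ would both agree and differ.

Suppose only $u_1,u_2$ differ. Up to exchanging colors, some $u_i$ is blue and $u_{i'},v_1,v_2$ are red. Then $m_{ii'}$ is blue. A red $y_i$ violates (e), and a blue $y_i$ violates (f).

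Suppose only $v_1,v_2$ differ, with $v_i$ blue and $v_{i'},u_1,u_2$ red. Then $m_{i'i}$ is blue. A red $x_i$ violates (e), and a blue $x_i$ violates (f).

So $u_1,u_2$ agree and $v_1,v_2$ agree. Suppose the former are red and the latter blue. By (c), for each $j$ at least one of $m_{1j},m_{2j}$ is blue. Take one such blue vertex for $j=1$ and one for $j=2$. By (c) or (d), their path passes through $u_1$ or $u_2$, a contradiction.

Hence $u_1,u_2,v_1,v_2$ all agree, and (a) gives the same color to every other vertex. ∎

**Proof of Theorem 4.4.** Suppose Lemma A.3 applies to a drawing of $G$ with lengths I or II, and that an optimum of the resulting instance is reachable. The root of its hierarchy splits the sites into two nonempty contiguous sets. Every path in (a)–(f) occurs as a switch sequence, so this split contradicts Lemma A.4. It remains to give the drawings.

*Arbitrary $\lambda$.* Up to translation, take the floorplan $[0,9]\times[-5,5]$ and put

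$$u_1=(0,1),\quad u_2=(0,-1),\quad v_1=(9,0),\quad v_2=(5,0).$$

Draw $u_1u_2$ and $v_1v_2$ straight. Draw $Q_{11}$ and $Q_{12}$ as the polygonal lines

$$Q_{11}:\ (0,1),(0,5),(9,5),(9,0),$$

$$Q_{12}:\ (0,1),(1,1),(1,4),(2,4),(2,1),(3,1),(3,4),(5,4),(5,0).$$

Let $Q_{2j}$ be the reflection of $Q_{1j}$ in the horizontal axis. The six curves meet only at common endpoints, and each $Q_{ij}$ has length $18$. Place the remaining sites along them according to lengths I.

As blockages, take all rectangles in the floorplan that have integer corners and whose interiors miss the drawing. The drawing consists of unit grid edges and contains the boundary of the floorplan. Every other point lies inside a blockage with side lengths at most two. The free space is therefore exactly the drawing.

It follows that $d=d_G$ on the sites, so $E=0$. Each of the six curves is the unique shortest path between its ends, and hence so is each edge of $G$. Both assumptions of Lemma A.3 hold for every $\lambda>0$.

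For a budget $k>12$, scale the floorplan by $k$ and add $k-12$ sites at unused integer points of $Q_{12}$. Lemma A.3 still applies. So does Lemma A.4, because path (a) determines the colors of the new sites.

*No blockages.* In the floorplan $[-1,43]^2$, put

$$u_1=(0,4),\quad x_1=(-1,16),\quad m_{11}=(2,38),$$

$$y_1=(22,43),\quad v_1=(34,42),\quad m_{12}=(18,22).$$

Obtain $u_2,x_2,m_{22},y_2,v_2,m_{21}$, respectively, by exchanging the two coordinates. The Manhattan edge lengths are lengths II. The closed bounding box of each edge contains no third site, which is assumption 1. Assumption 2 holds for all sufficiently small $\lambda>0$. ∎

### A.3 Exactness for Small Budgets

**Lemma A.5.** *The vertex set of a consistent path system on $k$ vertices, with $2\le k\le6$, can be partitioned into two nonempty convex sets.*

*Proof.* The case $k=2$ is immediate. Suppose $k\ge3$ and no such partition exists. Call $u,v$ *adjacent* if $P_{uv}$ is a single edge. Let $F_v$ be the set of pairs $\{a,b\}$ with $P_{ab}=(a,v,b)$.

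The complement of $\{v\}$ is not convex, so $v$ is interior to some path. By consistency, $F_v\ne\emptyset$. Say that $v$ *selects* $u$ if $u$ belongs to every pair in $F_v$. In that case $u$ and $v$ are adjacent.

Suppose $u$ and $v$ select each other. Since $\{u,v\}$ is convex, some path with both ends outside it passes through $u$ or $v$. That path must contain both, consecutively. Hence the system contains a three-edge path with middle edge $uv$.

Give each unordered pair of vertices one unit of charge, and distribute it as follows.

- A pair in $F_v$ gives its unit to $v$.
- An adjacent pair in which neither vertex selects the other gives half a unit to each.
- An adjacent pair in which exactly one vertex selects the other gives its unit to the selecting vertex.
- If $u,v$ select each other, one of them receives the unit of $\{u,v\}$. The other receives the unit of the pair of ends of a three-edge path with middle edge $uv$.

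No unit is used twice, because a pair determines its path. Each $v$ receives at least $|F_v|$ plus the number of vertices it selects. This sum is at least $3$ unless $F_v$ consists of exactly two disjoint pairs.

In that case $v$ selects no vertex and has at least four neighbors, hence at most one non-neighbor. A neighbor $u$ that selects $v$ gives a path $P_{vz}=(v,u,z)$ to a non-neighbor $z$, and $z$ determines $u$. So at most one neighbor selects $v$, and $v$ receives at least $2+3/2$.

Every vertex thus receives at least $3$. This gives $3k\le\binom k2$, which forces $k\ge7$, a contradiction. ∎

**Proof of Theorem 4.5.** Take the optimum of Lemma A.2. A consistent path system restricts to a consistent path system on any convex set. We may therefore apply Lemma A.5 recursively within each class until only singletons remain.

Every set produced is convex in its class. By consistency it meets each path of that class in a subpath, so it is contiguous. Unions of classes are also contiguous, since the switches of a route lie in one class. Joining the trees of the classes in any way gives a hierarchy, and Proposition 4.2 applies. ∎

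### A.4 Light Up–Down Spanners

We prove Theorem 4.7. The case $|V|=1$ is trivial. Root $T_0$ at a vertex $o$, and fix a linear order in which every parent is higher than its children. This order never changes.

A spanning tree rooted at $o$ is *monotone* if every parent is higher than its children. We maintain a monotone tree while passing through increasing distance scales. At each scale we reattach some vertices and add some links, and one potential pays for both.

**The potential.** In a monotone tree $T$, let $w_v$ be the distance from $v\ne o$ to its parent. Let $h_v$ be the greatest tree distance from $v$ to a vertex of its subtree. For $\tau>0$ put

$$T[\tau]=\{o\}\cup\{v\ne o:\ h_v+w_v>\tau\}.$$

This set is closed under taking parents, so it forms a rooted subtree. Its number of leaves other than $o$ is

$$n_\tau(T)=\bigl|\{v\ne o:\ h_v\le\tau<h_v+w_v\}\bigr|.$$

Passing to a subtree that contains the root never increases the number of non-root leaves. In particular, $n_\tau(T)$ is nonincreasing in $\tau$. Define

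$$\Phi_\tau(T)=\int_\tau^\infty n_t(T)\,dt=\sum_{v\ne o}\min\{w_v,\ (h_v+w_v-\tau)_+\}.\tag{1}$$

Then $0\le\Phi_\tau(T)\le w(T)$.

**Moves at scale $\rho$.** Put $b=7\beta$, so that $K=2b+2$. Call $T[2\rho]$ the *core*. Cut the core into paths, called *segments*, at its root, its leaves, and its vertices with at least two children in the core. There are at most $2n_{2\rho}(T)$ segments.

A vertex is *regular* if it lies on a segment at tree distance at least $K\rho$ from both ends. Every regular vertex $v$ has $h_v\ge K\rho$.

A *move* is available for regular vertices $x,y$ if

- $y$ is higher than $x$ and $d(x,y)\le b\rho$; and
- $y$ is not an ancestor of $x$ at tree distance less than $2b\rho$.

The move makes $y$ the parent of $x$. The result $T'$ is again a monotone spanning tree. Cores, segments and regular vertices are recomputed after each move.

**Lemma A.6.** *A move satisfies*

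$$\Phi_{K\rho}(T')\le\Phi_{K\rho}(T)-b\rho,\qquad n_{2\rho}(T')\le n_{2\rho}(T)+1.$$

*Proof.* Let $x=x_0,x_1,\dots$ be the path from $x$ to the root in $T$, and put $a_j=d_T(x,x_j)$. Let $J$ be the largest index with $a_J<2b\rho$. Since $x$ is regular and $2b<K$, the vertices $x_0,\dots,x_J$ are interior to its segment. In particular, $x_{J+1}$ exists and $a_{J+1}\ge2b\rho$.

The core vertices in the subtree of $x_J$ are $x_1,\dots,x_J$ and the core vertices in the subtree of $x$. The conditions for a move exclude all of these as $y$. So $y$ is outside the subtree of $x_J$.

Consider the terms of (1) with $\tau=K\rho$. Before the move, $x_0,\dots,x_J$ all have $h\ge K\rho$, so their terms sum to $a_{J+1}$.

After the move, the term of $x$ is at most $b\rho$. For $1\le j\le J$, the subtree of $x_j$ now consists of $x_1,\dots,x_j$ and the unchanged subtrees of their non-core children. Its height is at most $a_j+2\rho$. The new term of $x_j$ is therefore at most

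$$(a_{j+1}+2\rho-K\rho)_+=(a_{j+1}-2b\rho)_+,$$

which vanishes for $j<J$. The terms of $x_0,\dots,x_J$ now sum to at most $b\rho+(a_{J+1}-2b\rho)$. Their sum has decreased by at least $b\rho$.

For any other vertex $v$, the length $w_v$ is unchanged. If $v$ is $y$ or an ancestor of $y$, then $h_v\ge K\rho$ before the move, so its term already had the largest possible value $w_v$. Otherwise $h_v$ does not increase. This proves the first inequality.

For the second, the subtree of a non-core vertex contains neither $x$ nor $y$, so that vertex remains outside the core. The old core is still closed under taking parents in $T'$. As a subtree of $T'$ it has at most one new leaf, namely $x_1$. The new core is a rooted subtree of it, and so has no more non-root leaves. ∎

**The construction.** Let $\rho_0$ be the least positive distance in $V$, and put $\rho_i=K^i\rho_0$. Process $i=0,1,\dots$, up to and including the first $i$ for which $\rho_i$ is at least the diameter of $V$. Initially $\Gamma=T_0$. Stage $i$ starts from the tree $T_i$ and performs three steps with $\rho=\rho_i$.

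1. Make moves until none is available, adding every new tree edge to $\Gamma$. This terminates by Lemma A.6. Let $M_i$ be the number of moves and $T_{i+1}$ the resulting tree.
2. On each segment of $T_{i+1}$, group the non-regular vertices by their nearer end and by $\lfloor\delta/\rho\rfloor$, where $\delta$ is the tree distance to that end. There are at most $2K$ groups per segment. *Mark* the highest vertex of each group. If the core is $\{o\}$, mark $o$.
3. Take a cover with $\Delta=7\rho$. For each cluster $X$, let $Z_X$ consist of its marked vertices together with its highest regular vertex, if it has one. If $Z_X\neq\emptyset$, let $z_X$ be its highest vertex, and add to $\Gamma$ an edge from every other vertex of $Z_X$ to $z_X$.

Edges are never removed from $\Gamma$, so it contains every tree $T_i$.

**Weight.** Put $N_i=n_{2\rho_i}(T_i)$. Since $n_\tau$ is nonincreasing and $\rho_{i+1}\ge2\rho_i$,

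$$\Phi_{\rho_i}(T_i)-\Phi_{\rho_{i+1}}(T_i)\ge\rho_iN_i.$$

By Lemma A.6,

$$\Phi_{\rho_{i+1}}(T_i)-\Phi_{\rho_{i+1}}(T_{i+1})\ge b\rho_iM_i.$$

Adding these inequalities and telescoping gives

$$\sum_i\rho_i(N_i+bM_i)\le w(T_0).\tag{2}$$

In particular, the edges added in step 1 have total length at most $w(T_0)$.

In step 3, no edge is added if the core is $\{o\}$. Otherwise Lemma A.6 bounds the number of marked vertices by $4K(N_i+M_i)$. A cluster contributes at most as many edges as it has marked vertices, each of length at most $b\rho_i$. Every vertex lies in at most $\mu$ clusters. By (2), these edges have total length at most $4\mu Kb\,w(T_0)$ over all stages. Since $2b=K-2$,

$$w(\Gamma)\le(2+4\mu Kb)\,w(T_0)\le2\mu K^2w(T_0).$$

**Stretch.** Let $u\ne v$, and take the least $i$ with $d(u,v)\le\rho_i$. Write $\rho=\rho_i$, so that $\rho\le Kd(u,v)$.

In $T_{i+1}$, ascend from $u$ to the first core vertex. This takes length at most $2\rho$, because the last non-core vertex $c$ on the way, if there is one, has $h_c+w_c\le2\rho$. If the vertex reached is not regular, ascend by at most $\rho$ more to a marked vertex. Thus an ascending path of length at most $3\rho$ leads to a vertex $u'$ that is regular or marked. Define $v'$ in the same way.

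We have $d(u',v')\le7\rho$, so some cluster $X$ contains both. If $u'$ is marked, then $u'\in Z_X$. If $u'$ is regular, let $y\in Z_X$ be the highest regular vertex of $X$. We have $d(u',y)\le b\rho$, and no move is available. Hence $y=u'$, or $y$ is an ancestor of $u'$ at tree distance less than $2b\rho$.

From any vertex of $Z_X$, at most one ascending edge of length at most $b\rho$ leads to $z_X$. So $u$ has an ascending path to $z_X$ of length at most $(3+3b)\rho=3K\rho/2$, and so does $v$. Cut both paths at their lowest common vertex. Together they form a simple up–down path of length at most

$$3K\rho\le3K^2d(u,v).$$

**Running time.** The number of stages is logarithmic in the ratio of the largest to the smallest distance, hence polynomial in the input length. Within a stage, (1) gives

$$0\le\Phi_{K\rho}(T)-\sum_{v\ne o}(w_v-K\rho)_+\le|V|K\rho.$$

New edges are shorter than $K\rho$, so at most $|V|$ moves remove an edge longer than $K\rho$. Every other move leaves the displayed sum unchanged and lowers $\Phi_{K\rho}$ by at least $b\rho$. At most $|V|K/b\le3|V|$ such moves can occur consecutively. A stage therefore has $O(|V|^2)$ moves, each computable in polynomial time. This completes the proof of Theorem 4.7. ∎

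### A.5 Constant-Factor Optimality

**Proof of Theorem 4.9.** Run the algorithm of Section 5 with the covers of Remark 4.8. All switch sequences are up–down in the concatenated order, so the $j$ highest switches are contiguous for every $j$. By Proposition 4.2 and its proof, step 4 gives expansions that reach the solution.

Take an optimum with switch positions $\mathcal S^*\subseteq\mathcal H$ and lengths $L^*_{\rm wire}$ and $L^*_{\rm route}$. Every terminal has its own link to a switch, and every route begins and ends with such a link. Thus

$$L^*_{\rm wire}\ge\sum_v d(v,\mathcal S^*),\qquad L^*_{\rm route}\ge\sum_v\deg(v)\,d(v,\mathcal S^*).$$

Hence $A(\mathcal S^*)\le\mathrm{OPT}$. For the computed set $\mathcal S$, put $A_0=\sum_vd(v,\mathcal S)$ and $A_1=\sum_v\deg(v)\,d(v,\mathcal S)$. Then

$$A_0+\lambda A_1\le4\,\mathrm{OPT}.$$

The optimal links, together with the edges $v\sigma(v)$, connect $\sigma(i)$ to $\sigma(t)$ for every pair. In each component of this graph, double a spanning tree and shortcut an Euler tour to the points of $\mathcal S$. This yields a feasible forest on $\mathcal S$ of length at most $2(L^*_{\rm wire}+A_0)$. So $w(F)\le4(L^*_{\rm wire}+A_0)$, and Theorem 4.7 gives

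$$L_{\rm wire}\le A_0+8\mu K^2(L^*_{\rm wire}+A_0).$$

Next, $d(\sigma(i),\sigma(t))\le d(i,\mathcal S)+d(i,t)+d(t,\mathcal S)$, and $\sum_{(i,t)\in\mathcal R}d(i,t)\le L^*_{\rm route}$. Therefore

$$L_{\rm route}\le A_1+3K^2(L^*_{\rm route}+A_1).$$

Combining the two bounds,

$$L_{\rm wire}+\lambda L_{\rm route}\le(8\mu K^2+1)(A_0+\lambda A_1)+8\mu K^2\,\mathrm{OPT}\le41\mu K^2\,\mathrm{OPT}.$$

The covers take expected polynomial time to construct, and every other step takes polynomial time. ∎

### A.6 Exactness of Link Refinement

**Proof of Theorem 4.11.** An insertion adds the new switch at most once to each path, so all paths remain simple. In the represented routing every pair passes through a switch. This proves feasibility.

Take the optimum of Lemma A.2 and any ordering $s_1,\dots,s_k$ of its switches. Let $D_j$ be the draft obtained by deleting $s_{j+1},\dots,s_k$ from every route. Then $D_0$ is the initial draft and $D_k$ is the optimum. We show that one insertion turns $D_{j-1}$ into $D_j$.

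Let $\{a,b\}$ be a link of $D_{j-1}$. By Lemma A.2, all pairs that use it have the same subpath between $a$ and $b$ in the optimum. Accept the link exactly when this subpath contains $s_j$.

An optimal route contains $s_j$ at most once, so no path of $D_{j-1}$ contains two accepted links. The choice is therefore permitted. It inserts $s_j$ into exactly the routes that contain it in the optimum, in the correct place. Placing $s_j$ at its optimal position gives $D_j$. ∎
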